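\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand*{\trans}{^{\top}}
\newcommand*{\one}{\mathbf 1}
\newcommand*{\E}{\mathbb E}
\newcommand*{\me}{\mathrm e}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\abs}[1]{\lvert#1\rvert}

\title{Near-optimal data distribution for asynchronous randomized Gauss--Seidel on Stieltjes matrices: A work--span law for convergence under latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence bounds for asynchronous relaxation in distributed memory take the data distribution as given.
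They do not say how to choose it, or whether another method could use the same machine much better.
We answer both questions for irreducible Stieltjes matrices of order \(n\), on \(p\) nodes where a relaxation takes unit time and a message takes time \(L\).
The competing methods are all schedules of point relaxations with relaxation parameter in \([0,1]\), including those that repeat work or move unknowns between nodes.
Up to polylogarithmic factors and an additive \(n/p+L\), the least asymptotic time per constant-factor error reduction is \(W/p+S\).
Here \(W\) is the sum of the entries of the inverse of the diagonally scaled matrix, and \(S\) is the value of an explicit semidefinite program.
Asynchronous randomized Gauss--Seidel attains this time, in the same sense, on a fixed overlapping distribution obtained by rounding the program.
For the Poisson problem on an \(N^d\) grid with \(L\leq c_dN^{d+1}\), the optimal time is \(\Theta(N^2(n/p+L^{d/(d+2)}))\), whereas the best fixed disjoint partition gives \(\Theta(N^2(n/p+L^{d/(d+1)}))\).
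\end{abstract}

\section{Introduction}
\label{sec:introduction}
Suppose that a large symmetric positive definite system \(Ax=b\) is to be solved by Jacobi or Gauss--Seidel relaxations on a distributed memory machine.
A node can typically relax many unknowns in the time that one message needs to cross the network.
Asynchronous methods use this time by continuing to compute with old values.
How much they gain depends on which unknowns are placed together.

The convergence theory of such methods begins with Chazan and Miranker~\cite{CM1969}.
Avron, Druinsky, and Gupta~\cite{ADG2015} proved rates in shared memory for the randomized Gauss--Seidel (RGS) method of~\cite{LL2010}.
Cheung, Cole, and Tao~\cite{CCTa,CCTb} determined the worst-case delay up to which asynchronous coordinate descent keeps its sequential rate.
Recently, Carson and Ma~\cite{CaMa2026} obtained a rate that also covers distributed memory.
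In their bound the delay is multiplied by a parameter \(\rho\), which measures the entries of \(A\) that couple different nodes.
They therefore suggest choosing the data distribution to reduce \(\rho\), and not only the amount of communication.

This suggestion raises two questions that an upper bound for one algorithm cannot settle.
Which data distribution gives the fastest convergence?
And once it is used, is asynchronous RGS close to the best relaxation method for the machine?
A competing method could select unknowns greedily, duplicate work to avoid messages, or redistribute the unknowns as it runs.

In this paper, we answer both questions, up to logarithmic factors, for every irreducible Stieltjes matrix, that is, every irreducible positive definite matrix with nonpositive off-diagonal entries.
The machine has \(p\) nodes, a relaxation costs one unit of time, and the latency is \(L\).
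We compare with all methods built from point relaxations without over-relaxation.
With \(A\) scaled to unit diagonal, the answer involves the \emph{work} \(W=\one\trans A^{-1}\one\) and a \emph{span} \(S\), defined by a semidefinite program in \(A\) and \(L\).
We prove the following.
\begin{enumerate}
\item For a suitable initial guess, every such method asymptotically needs time at least \((W-n)/(2p)\) per factor \(\me\) of error reduction. If \(S\geq8L\), the same is true of \(S/(8\ln(7p))\).
\item Asynchronous RGS on one fixed distribution, storing at most \((1+\varepsilon)n\) rows in total, needs time at most \((1+\varepsilon)W/p+O(\varepsilon^{-2}S\log^3n)\). This holds for arbitrary delays up to \(L\), which may depend on the sampled indices.
\item For the \(d\)-dimensional Poisson problem, in an explicit range of \(L\), the logarithms can be removed. Latency then costs \(L^{d/(d+2)}\) per Jacobi-equivalent sweep. With the best fixed disjoint partition it costs \(L^{d/(d+1)}\), so overlap is necessary.
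\end{enumerate}
The first two statements form an analogue of Brent's scheduling bound~\cite{Brent1974}, with a convergence rate in place of a fixed computation.

The closest lower bounds are those of Solomonik, Carson, Knight, and Demmel~\cite{SCKD2014}.
They hold for all schedules of a prescribed dependency graph, such as that of several stencil sweeps.
Here the method also chooses its dependency graph, and only the error is measured.
For a single node, sampling probabilities are optimized in~\cite{GR2015}, randomized and greedy orders are compared in~\cite{FS2022}, and the related problem of controlled diffusion is studied in~\cite{FPR2018}.
Our emphasis is on the latency term, which has no counterpart there.
Partitioning methods that use the matrix entries appear in~\cite{VSS2014}, and the benefit of overlap is studied in~\cite{AGM2012,SZA2020}.
These works do not compare a distribution with all relaxation methods.
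The iteration that we use is an asynchronous Schwarz method of a known type~\cite{CS1999,FSS1997,GRBCR2018}, with RGS as the local solver.
Our contribution is the choice of its subdomains, probabilities, and owners, together with the matching lower bound.

Section~\ref{sec:preliminary} collects basic facts about relaxation.
Section~\ref{sec:algorithm} defines the machine model and the algorithm.
Section~\ref{sec:conv} states, discusses, and proves the main theorem.
Section~\ref{sec:discussion} treats the Poisson problem, and Section~\ref{sec:conclusions} concludes.

We write \(\one\) for the vector of ones, \(\one_U\) for the indicator vector of a set \(U\), and \(J=\one\one\trans\).
The symbols \(\leq\), \(\min\), \(\max\), and \(\abs{\cdot}\) act entrywise, \(\circ\) is the entrywise product, and \(\preceq\) is the semidefinite order.
For a positive definite \(B\), we set \(\norm{y}_B^2=y\trans By\).
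The solution is \(x^\star\), and the error of \(x\) is \(e=x^\star-x\).

\section{Relaxation for Stieltjes matrices}
\label{sec:preliminary}
Throughout, \(A\) is an irreducible Stieltjes matrix of order \(n\geq2\).
Point relaxation is invariant under symmetric diagonal scaling, so we assume that
\[
    A=I-P,\qquad P=P\trans\geq0,\qquad P_{ii}=0 .
\]
We use the following standard facts~\cite{BP1994} about a symmetric matrix \(Z\) with nonpositive off-diagonal entries.
\begin{itemize}
\item[(Z1)] \(\abs f\trans Z\abs f\leq f\trans Zf\) for every \(f\).
\item[(Z2)] If \(Zv=0\) for some \(v>0\), then \(Z\succeq0\). If \(Z\succeq0\) is singular and irreducible, its kernel is spanned by a positive vector.
\item[(Z3)] If \(Z\succ0\), then \(Z^{-1}\geq0\), and \(Z^{-1}>0\) when \(Z\) is irreducible.
\end{itemize}

A \emph{relaxation} of unknown \(i\), with input \(\hat x\) and parameter \(\beta\in[0,1]\), produces the value \(\hat x_i+\beta(b-A\hat x)_i\).
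Its error is
\begin{equation} \label{eq:relax}
    (1-\beta)\hat e_i+\beta(P\hat e)_i .
\end{equation}
Let \(R_i\) be the linear map that replaces \(y_i\) by \((Py)_i\) and keeps the other entries, and let
\[
    \mathcal K:=\{y>0: Ay\geq0\}.
\]

\begin{lemma} \label{lem:cone}
    The set \(\mathcal K\) is closed under entrywise minima of finitely many vectors.
    If \(y\in\mathcal K\), then \(R_iy\in\mathcal K\) and \(R_iy\leq y\).
    If moreover \(\hat e\geq y\), then \eqref{eq:relax} is at least \((R_iy)_i\).
\end{lemma}

\begin{proof}
    For \(y,y'\in\mathcal K\) we have \(P\min(y,y')\leq\min(Py,Py')\leq\min(y,y')\).
    Since \(0<Py\leq y\), we have \(Py\leq R_iy\leq y\), and hence \(PR_iy\leq Py\leq R_iy\).
    Finally, \eqref{eq:relax} is at least \((1-\beta)y_i+\beta(Py)_i\geq(Py)_i\).
\end{proof}

The next lemma limits what one node can do in \(L\) steps.
The matrix in it may be indefinite.

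\begin{lemma} \label{lem:energy}
    Let \(B\) be symmetric with \(B_{ii}\geq\mu>0\).
    Let \(z\) be obtained from the zero vector by at most \(L\) steps, each of which changes one entry \(z_i\) so that \((Bz)_i=r_i\).
    Then
    \[
        \frac{\mu}{L}\norm z_1^2+z\trans Bz\leq2r\trans z .
    \]
\end{lemma}

\begin{proof}
    A step that changes \(z_i\) by \(\Delta\) lowers \(z\trans Bz-2r\trans z\) by \(B_{ii}\Delta^2\).
    Sum over the steps and use \(\norm z_1^2\leq L\sum\Delta^2\).
\end{proof}

\section{A machine model and an asynchronous algorithm}
\label{sec:algorithm}

\subsection{Relaxation methods on a machine with latency}
We use the delay model of Papadimitriou and Yannakakis~\cite{PY1990}.
There are \(p\geq1\) nodes and an integer latency \(L\geq1\).
Time is divided into slots \((t-1,t]\), \(t=1,2,\dotsc\).
The initial guess \(x(0)\) is available to all nodes.
A value produced in slot \(t\) is available to the producing node from slot \(t+1\) on, and to the other nodes from slot \(t+L\) on.

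In a \emph{relaxation method}, each node performs at most one relaxation per slot.
It chooses any unknown \(i\), any \(\beta\in[0,1]\), and an input \(\hat x\) in which each \(\hat x_j\) is a convex combination of the values of unknown \(j\) available to it.
Each entry of the output \(x(t)\) is a convex combination of the values of that unknown existing anywhere at time \(t\).
All choices are unrestricted. They may be random, and they may even depend on \(x^\star\).
Memory, bandwidth, and the movement of rows of \(A\) are free.

This class contains Jacobi, Gauss--Seidel in any order, greedy relaxation, and their asynchronous versions.
It also contains Schwarz methods with inner point relaxations and schemes that recompute ghost layers.
It does not contain over-relaxation, Krylov acceleration, or coarse-grid correction.

We say that a method has \emph{convergence time at most \(T\)} if there is a constant \(C\) such that
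\begin{equation} \label{eq:def-T}
    \E\norm{e(t)}_A\leq C\me^{-t/T}\norm{e(0)}_A\qquad\text{for all \(t\) and all \(x(0)\).}
\end{equation}
Let \(T^\star=T^\star(A,p,L)\) be the infimum of such \(T\) over all relaxation methods.

\subsection{Asynchronous RGS with a fixed data distribution}
A \emph{distribution} consists of
\begin{itemize}
\item sets \(\Omega_1,\dotsc,\Omega_p\) that cover \(\{1,\dotsc,n\}\) and may overlap;
\item probabilities \(q_i>0\) with \(\sum_{i\in\Omega_a}q_i\leq1\) for every node \(a\);
\item for each unknown \(i\), an owner \(o(i)\) with \(i\in\Omega_{o(i)}\).
\end{itemize}
We write \(Q=\diag(q_1,\dotsc,q_n)\).
Each node runs Algorithm~\ref{algo:rgs}.
For disjoint sets, this is \cite[Algorithm~2]{CaMa2026} with \(\beta=1\) and a random local order.

\begin{algorithm}[!tb]
\caption{Asynchronous RGS on node \(a\)}
\label{algo:rgs}
\begin{algorithmic}[1]
    \REQUIRE The rows of \(A\) and \(b\) indexed by \(\Omega_a\), and local copies \(x^a_i=x_i(0)\) for \(i\in\Omega_a\).
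    \ENSURE The entries \(x_i=x_i^a\) with \(o(i)=a\).
    \LOOP
        \STATE Draw \(i\in\Omega_a\) with probability \(q_i\). With the remaining probability, do nothing in this pass.
        \STATE \(x^a_i\gets b_i+\sum_{j\in\Omega_a}P_{ij}x_j^a+\sum_{j\notin\Omega_a}P_{ij}\hat x_j\), where \(\hat x_j\) was received from \(o(j)\), initially \(x_j(0)\).
        \STATE If \(o(i)=a\), send \(x_i^a\) to the nodes that read it.
    \ENDLOOP
\end{algorithmic}
\end{algorithm}

We regard a pass through the loop as instantaneous and make two assumptions.

\begin{assumption} \label{assmp:speed}
    In each slot \(t\), each node makes at least one pass and finitely many passes.
    The draw in its first pass has the prescribed law, conditionally on everything that happened up to time \(t-1\).
\end{assumption}

\begin{assumption} \label{assmp:delay}
    A value \(\hat x_j\) used by a pass in slot \(t\) was held by node \(o(j)\) at some moment between time \(t-L\) and that pass.
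    At times \(\leq0\), the nodes hold the initial guess.
\end{assumption}

The delays may differ between links and depend on the draws, and messages may arrive out of order.
With one pass per slot and the delays of the machine above, Algorithm~\ref{algo:rgs} is a relaxation method that satisfies both assumptions.

\section{Convergence analysis}
\label{sec:conv}
Let \(\mathcal X\) be the set of symmetric \(n\)-by-\(n\) matrices with \(X\succeq0\), \(X\geq0\), and \(X_{ii}=1\).
Define the work and the span by
\begin{equation} \label{eq:def-WS}
    W:=\one\trans A^{-1}\one,\qquad
    S:=\min\bigl\{s:\ X+L\,(A\circ X)\preceq sA\ \text{ for some }X\in\mathcal X\bigr\}.
\end{equation}
For example, a disjoint partition gives the matrix with \(X_{ij}=1\) if \(i\) and \(j\) share a node, and \(X_{ij}=0\) otherwise.
The term \(X\) then penalizes large subdomains, and \(A\circ X\) is the block diagonal part of \(A\).
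Fractional entries of \(X\) correspond to overlap.
Every \(X\in\mathcal X\) satisfies \(X\leq J\) and
\begin{equation} \label{eq:AX}
    A\circ X=A+P\circ(J-X).
\end{equation}
Testing \eqref{eq:def-WS} with \(\one\) shows that \(S>L\).

\begin{theorem} \label{thm:main}
    Let \(A\) be an irreducible Stieltjes matrix with unit diagonal, and let \(p,L\geq1\).
    \begin{enumerate}
    \item[(a)] The optimal convergence time over all relaxation methods satisfies
    \begin{equation} \label{eq:lower}
        T^\star\geq\frac{W-n}{2p},
        \qquad\text{and}\qquad
        T^\star\geq\frac{S}{8\ln(7p)}\quad\text{if }S\geq8L .
    \end{equation}
    \item[(b)] For every \(\varepsilon\in(0,1]\) there is a distribution with \(\sum_a\abs{\Omega_a}\leq(1+\varepsilon)n\) such that, under Assumptions~\ref{assmp:speed} and~\ref{assmp:delay}, Algorithm~\ref{algo:rgs} satisfies
    \begin{equation} \label{eq:upper}
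        \E\norm{e(t)}_1\leq\tfrac32\,TW\Bigl(1-\frac1T\Bigr)^t\norm{e(0)}_\infty,
        \qquad t=0,1,\dotsc,
    \end{equation}
    where, for an absolute constant \(C_1\),
    \begin{equation} \label{eq:T}
        T=(1+\varepsilon)\frac Wp+\frac{C_1\ln^3(8n)}{\varepsilon^2}\,S .
    \end{equation}
    \end{enumerate}
\end{theorem}

Section~\ref{subsec:discussion} draws consequences from the theorem, and Section~\ref{subsec:proof} proves it.

\subsection{Discussion of Theorem~\ref{thm:main}}
\label{subsec:discussion}

\begin{corollary} \label{cor:optimal}
    With \(\varepsilon=1\), the time \(T\) in \eqref{eq:T} satisfies
    \[
        T^\star\leq T\leq C_2\ln^3(8n)\bigl(\ln(7p)\,T^\star+L\bigr)+\frac{2n}{p}
    \]
    for an absolute constant \(C_2\).
    In particular, \(T^\star+n/p+L\) and \(W/p+S\) agree up to factors polylogarithmic in \(n\) and \(p\).
\end{corollary}

\begin{proof}
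    By equivalence of norms, \eqref{eq:upper} implies \eqref{eq:def-T}, so \(T^\star\leq T\).
    By \eqref{eq:lower}, \(W/p\leq2T^\star+n/p\) and \(S\leq8\ln(7p)T^\star+8L\).
    For the last claim, note also that \(W\geq n\) and \(S\geq L\).
\end{proof}

The additive quantity \(n/p+L\) is the cost of a single synchronous Jacobi step.
Apart from this term and the logarithms, a method gains nothing from synchronization, adaptive ordering, or redistribution.

\begin{remark}[The limit of strong scaling]
    If \(p\leq\varepsilon^3W/(C_1S\ln^3(8n))\), then \(T\leq(1+2\varepsilon)W/p\).
    For \(W\gg n\) and small \(\varepsilon\), this is about twice a lower bound that holds even for \(L=1\).
    On the other hand, if \(S\geq8L\), no method has time below \(S/(8\ln(7p))\).
    In that case the number of nodes that can be used efficiently is \(W/S\), up to logarithms.
\end{remark}

\begin{remark}[Computing the distribution]
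    The construction uses the semidefinite program \eqref{eq:def-WS}, one Perron vector, a random clustering that succeeds with probability at least \(1/2\), and one linear program.
    All have polynomial size, and it suffices to solve \eqref{eq:def-WS} within a factor of two.
    This setup is independent of \(b\) and is not included in \(T\).
    For a general matrix, it costs more than solving one system.
    Since \(W\leq n/\lambda_{\min}(A)\) and \(S\leq(1+L)/\lambda_{\min}(A)\), the prefactor in \eqref{eq:upper} is polynomial in \(n\), \(L\), \(1/\varepsilon\), and \(1/\lambda_{\min}(A)\).
\end{remark}

\begin{remark}[The logarithm in the lower bound is needed]
    Let \(P\) be \((1-\mu)/3\) times the adjacency matrix of a \(3\)-regular expander, with \(0<\mu\leq1/2\), and let \(p=L=n\).
    Then \(A\succeq g(I-J/n)\) for a constant \(g\in(0,1]\).
    For \(X\in\mathcal X\) we get \(\one\trans(X+L\,A\circ X)\one=\operatorname{tr}(X(J+nA))\geq gn^2\), so \(S\geq gn/\mu\).
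    However, node \(i\) can compute entry \(i\) of \(s=\lfloor\log_3n\rfloor\) Jacobi steps with at most \(n\) relaxations.
    Exchanging the results and repeating gives \(T^\star\leq2n/(\mu s)=O(S/\log p)\).
\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:proof}
The proof has five steps.
\begin{enumerate}
\item Step~1 bounds the progress of a given number of relaxations.
\item Step~2 derives an inequality of Nash type from the dual of \eqref{eq:def-WS}.
\item Step~3 replays an arbitrary schedule on a family of shifted matrices and interpolates. This completes part~(a).
\item Step~4 proves a rate for Algorithm~\ref{algo:rgs} from a partition of unity.
\item Step~5 rounds a solution of \eqref{eq:def-WS} to such a partition of unity. This completes part~(b).
\end{enumerate}
The estimates in Steps~1 and~3 hold for each individual run, so it does not matter how the method makes its choices.

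\paragraph{Step 1: The cost of work.}
We state the bound for a subset of the unknowns, which is the form needed in Section~\ref{sec:discussion}.
The potential in the proof is the functional of Donsker and Varadhan~\cite{DV1975}.

\begin{lemma} \label{lem:work}
    Let \(U\neq\emptyset\), \(u=A^{-1}\one_U\), and \(W_U=\one_U\trans u\).
    Suppose that \(e(0)=u\) and that at most \(k_U\) relaxations of unknowns in \(U\) take place up to time \(t\).
    Then \(W_U>\abs U\) and
    \[
        \norm{e(t)}_A\geq\Bigl(1-\frac{\abs U}{W_U}\Bigr)\exp\Bigl(-\frac{2k_U}{W_U-\abs U}\Bigr)\norm{e(0)}_A .
    \]
\end{lemma}

\begin{proof}
    List the relaxations of all nodes in order of time, and apply the corresponding maps \(R_i\) to \(u\in\mathcal K\).
    By Lemma~\ref{lem:cone} and induction, the resulting vector bounds from below the errors of all values produced so far.
    Hence \(e(t)\geq\bar y\), where \(\bar y\) is the final vector.

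    For \(y>0\), define
    \[
        \Psi(y):=\sum_ju_j^2\frac{(Ay)_j}{y_j}
        =\sum_ju_j^2-\frac12\sum_{j,l}P_{jl}\Bigl(u_j^2\frac{y_l}{y_j}+u_l^2\frac{y_j}{y_l}\Bigr).
    \]
    The arithmetic--geometric mean inequality gives \(\Psi(y)\leq u\trans Au=\Psi(u)\).
    Consider one step \(y\mapsto R_iy\).
    Write \((Py)_i=\me^{-s}y_i\) with \(s\geq0\), and put \(v=(Pu)_i\) and \(c=(\one_U)_i\), so that \(u_i=v+c\).
    Then
    \begin{align*}
        \Psi(R_iy)-\Psi(y)
        &=(\me^s-1)(Py)_i\sum_jP_{ij}\frac{u_j^2}{y_j}-(1-\me^{-s})u_i^2\\
        &\geq(\me^s-1)v^2-(1-\me^{-s})(v+c)^2=\xi^2-c^2,
    \end{align*}
    where we used the Cauchy--Schwarz inequality and set
    \[
        \xi:=\me^{s/2}v-\me^{-s/2}(v+c)=2v\sinh(s/2)-\me^{-s/2}c\geq vs-c .
    \]
    Since \(\xi^2\geq2c\xi-c^2\), the change in \(\Psi\) is at least \(2cvs-4c^2\).
    The total change over all steps is nonpositive.
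    For \(i\in U\) we have \((Pu)_i=u_i-1>0\), so \(W_U>\abs U\), and summing gives
    \[
        \sum_{i\in U}(u_i-1)\ln\frac{u_i}{\bar y_i}\leq2k_U .
    \]
    By Jensen's inequality,
    \[
        \one_U\trans e(t)\geq\sum_{i\in U}(u_i-1)\frac{\bar y_i}{u_i}
        \geq(W_U-\abs U)\exp\Bigl(-\frac{2k_U}{W_U-\abs U}\Bigr).
    \]
    Finally, \(\one_U\trans e(t)=u\trans Ae(t)\leq\norm u_A\norm{e(t)}_A\) and \(\norm u_A^2=W_U\).
\end{proof}

\paragraph{Step 2: A certificate for the span.}
The sign pattern of \(A\) forces the main dual variable of \eqref{eq:def-WS} to have rank one.

\begin{lemma} \label{lem:dual}
    There are a vector \(u>0\) and a diagonal matrix \(D\succ0\) such that \(Au=Du\) and
    \begin{equation} \label{eq:nash}
        \norm f_1^2+L\norm f_A^2\geq S\norm f_D^2\qquad\text{for all }f\in\mathbb R^n .
    \end{equation}
\end{lemma}

\begin{proof}
    The set \(\mathcal X\) is compact, so there is an optimal \(X\).
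    The program is strictly feasible, as \((I+J)/2\) and a large \(s\) show.
    Put
    \[
        Z:=SA-X-L\,(A\circ X)=(S-L)A-X-L\,P\circ(J-X).
    \]
    By conic duality there are symmetric multipliers \(Y\succeq0\), \(Z_1\succeq0\), \(Z_2\geq0\) and a vector \(\eta\) such that
    \begin{equation} \label{eq:kkt}
        \operatorname{tr}(YA)=1,\qquad Y\circ(J+LA)-\diag(\eta)=Z_1+Z_2,
    \end{equation}
    and \(ZY=0\), \(Z_1X=0\), \(Z_2\circ X=0\).

    The matrix \(Z\) is positive semidefinite and singular.
    Since \(S>L\), it is irreducible and has nonpositive off-diagonal entries.
    By (Z2), \(Y=uu\trans\) with \(u>0\) and \(Zu=0\).
    In particular, \((S-L)Au\geq Xu>0\), so \(D:=\diag((Au)_i/u_i)\) is positive definite.

    Multiply the second identity in \eqref{eq:kkt} by \(X\).
    The diagonal of \((Z_1+Z_2)X\) vanishes, so
    \[
        \eta_i=u_i\bigl((X+L\,A\circ X)u\bigr)_i=Su_i(Au)_i=SD_{ii}u_i^2 .
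    \]
    For \(f\geq0\), test \eqref{eq:kkt} with the vector \((f_i/u_i)_i\).
    The right-hand side is nonnegative, which gives \eqref{eq:nash}.
    For general \(f\), apply this to \(\abs f\) and use (Z1).
\end{proof}

\paragraph{Step 3: The cost of latency.}
We run the schedule of a given method on the matrices \(A-\vartheta D\).
At \(\vartheta=1\) the vector \(u\) does not move.
If it decays quickly at \(\vartheta=0\), then log-convexity, in the manner of Kingman~\cite{Kingman1961}, forces it to grow very quickly for large \(\vartheta\).
Inequality \eqref{eq:nash} rules out such growth.

Let \(R_i(\vartheta)\) be the map that replaces \(y_i\) by \((Py)_i/(1-\vartheta D_{ii})\).

\begin{lemma} \label{lem:interp}
    Let \(u>0\) and a diagonal \(D\succ0\) satisfy \(Au=Du\), and let \(\theta>1\) satisfy \(\theta D_{ii}<1\) for all \(i\).
    Consider a run of a relaxation method with \(e(0)=u\), and let \(m=\lceil t/L\rceil\).
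    There are positive vectors \(\tilde y^0=u,\tilde y^1,\dotsc,\tilde y^m\) and matrices \(E_{k,a}\), each a product of at most \(L\) of the \(R_i(\theta)\), such that
    \[
        \tilde y^k\leq\max_{1\leq a\leq p}E_{k,a}\tilde y^{k-1}
        \qquad\text{and}\qquad
        \norm{e(t)}_A\geq\Bigl(\frac{\norm u_D}{\norm{\tilde y^m}_D}\Bigr)^{1/(\theta-1)}\norm u_A .
    \]
\end{lemma}

\begin{proof}
    Window \(k\) consists of the slots \((k-1)L+1,\dotsc,kL\).
    Within a window, no node can use a value produced by another node in that window.
    Let \(E_{k,a}(\vartheta)\) be the product of the maps \(R_i(\vartheta)\) for the relaxations of node \(a\) in window \(k\), applied in their order.
    Set
    \[
        y^0=u,\qquad y^k=\min_aE_{k,a}(0)y^{k-1}.
    \]
    By Lemma~\ref{lem:cone} and induction, \(y^k\in\mathcal K\), and \(y^k\) bounds from below the errors of all values existing at time \(kL\).
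    Thus \(e(t)\geq y^m\).

    Fix a node \(a(k,i)\) that attains the minimum in entry \(i\).
    For \(0\leq\vartheta\leq\theta\), define
    \[
        y^0(\vartheta)=u,\qquad y_i^k(\vartheta)=\bigl(E_{k,a(k,i)}(\vartheta)\,y^{k-1}(\vartheta)\bigr)_i .
    \]
    Then \(y^k(0)=y^k\), and \(y^k(1)=u\) because \(R_i(1)u=u\).
    The function \(F(\vartheta)=\norm{y^m(\vartheta)}_D^2\) is a polynomial with nonnegative coefficients in the log-convex functions \((1-\vartheta D_{ii})^{-1}\).
    It is therefore log-convex, and \(F(1)\leq F(0)^{1-1/\theta}F(\theta)^{1/\theta}\).
    Equivalently,
    \[
        F(0)\geq F(1)\bigl(F(1)/F(\theta)\bigr)^{1/(\theta-1)} .
    \]
    By (Z2), \(A\succeq D\), so \(\norm{e(t)}_A^2\geq\norm{e(t)}_D^2\geq F(0)\).
    Also \(F(1)=\norm u_D^2=\norm u_A^2\).
    Take \(\tilde y^k=y^k(\theta)\) and \(E_{k,a}=E_{k,a}(\theta)\).
\end{proof}

\begin{lemma} \label{lem:span}
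    Let \(S\geq8L\), and let \(u\) be as in Lemma~\ref{lem:dual}.
    Every run with \(e(0)=u\) satisfies
    \[
        \norm{e(t)}_A\geq\exp\Bigl(-\frac{8(t+L)\ln(7p)}{S}\Bigr)\norm{e(0)}_A .
    \]
\end{lemma}

\begin{proof}
    Let \(\theta=S/(4L)\geq2\).
    Inequality \eqref{eq:nash} for a coordinate vector gives \(SD_{ii}\leq1+L\), so \(\theta D_{ii}\leq1/2\).
    Put \(B=A-\theta D\) and \(\norm{\cdot}_*=\norm{\cdot}_{A+\theta D}\).

    Let \(E\) be a product of at most \(L\) of the \(R_i(\theta)\), let \(y\in\mathbb R^n\), and let \(z=y-Ey\).
    Lemma~\ref{lem:energy} applies with \(r=By\) and \(\mu=1/2\).
    By \eqref{eq:nash}, \(\norm z_1^2/L\geq4\theta\norm z_D^2-\norm z_A^2\).
    Hence
    \[
        2z\trans By\geq\frac{\norm z_1^2}{2L}+\norm z_A^2-\theta\norm z_D^2
        \geq\frac12\norm z_A^2+\theta\norm z_D^2\geq\frac12\norm z_*^2 .
    \]
    Since \(z\trans By\leq\norm z_*\norm y_*\), we obtain \(\norm z_*\leq4\norm y_*\), and so \(\norm{Ey}_*\leq5\norm y_*\).

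    Now apply Lemma~\ref{lem:interp} with \(t\geq1\).
    All matrices \(E_{k,a}\) are nonnegative, so
    \[
        0<\tilde y^m\leq\bar y:=\Bigl(\sum_aE_{m,a}\Bigr)\dotsm\Bigl(\sum_aE_{1,a}\Bigr)u .
    \]
    It follows that
    \[
        \sqrt\theta\,\norm{\tilde y^m}_D\leq\norm{\bar y}_*\leq(5p)^m\sqrt{1+\theta}\,\norm u_D ,
    \]
    and hence \(\norm{\tilde y^m}_D\leq(7p)^m\norm u_D\).
    The claim follows from \(1/(\theta-1)\leq8L/S\) and \(mL\leq t+L\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
    Use Lemma~\ref{lem:work} with \(U=\{1,\dotsc,n\}\) and \(k_U=pt\), and use Lemma~\ref{lem:span}.
    In each case, compare with \eqref{eq:def-T} as \(t\to\infty\).
\end{proof}

\paragraph{Step 4: Convergence from a partition of unity.}
A \emph{partition of unity} for \(\Omega_1,\dotsc,\Omega_p\) is a finite family of vectors \(\chi_c\geq0\), each supported in one of the sets \(\Omega_a\), with \(\sum_c\chi_c(i)^2=1\) for every \(i\).
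Its Gram matrix \(G=\sum_c\chi_c\chi_c\trans\) belongs to \(\mathcal X\).
For symmetric \(B\) we have
\begin{equation} \label{eq:ims}
    \sum_c(\chi_c\circ f)\trans B(\chi_c\circ f)=f\trans(B\circ G)f .
\end{equation}
Together with \eqref{eq:AX}, this is a discrete form of the IMS localization formula~\cite{CFKS1987}.

\begin{proposition} \label{prop:rate}
    Let the sets and probabilities of a distribution be given.
    Suppose that some partition of unity satisfies
    \begin{equation} \label{eq:cond}
        Q^{-1}+2L\,(A\circ G)\preceq TA .
    \end{equation}
    Then the owners can be chosen so that \eqref{eq:upper} holds under Assumptions~\ref{assmp:speed} and~\ref{assmp:delay}.
\end{proposition}

For the proof, put \(\alpha=L/T\) and \(B=A-Q^{-1}/T\).
Testing \eqref{eq:cond} with \(\one\) gives \(\alpha<1/2\).
Moreover,
\begin{equation} \label{eq:B}
    B\succeq2\alpha\,(A\circ G)\succeq2\alpha\,(B\circ G).
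\end{equation}
By \eqref{eq:ims}, \(A\circ G\succ0\), so \(B\) is a Stieltjes matrix.
Let \(\phi=B^{-1}\one>0\).
Then \(A\phi\geq\one\), so \(\phi\geq\one\) and \(P\phi\leq\phi\).
By \eqref{eq:B}, \eqref{eq:AX}, and the Cauchy--Schwarz inequality,
\(\one\trans\phi=\norm\phi_B^2\geq2\alpha\norm\phi_A^2\geq2\alpha(\one\trans\phi)^2/W\).
Therefore
\begin{equation} \label{eq:phi}
    \one\trans\phi\leq TW/2 .
\end{equation}
Let \(H_ah\) be the vector that equals \(h\) outside \(\Omega_a\) and satisfies \((BH_ah)_i=0\) for \(i\in\Omega_a\).
By (Z3), the matrix \(H_a\) is nonnegative.
The owners will come from a linear program over the polyhedron
\[
    \mathcal H:=\bigl\{h\geq0:\ (1-\alpha)(\phi+h)\leq\phi+H_ah\ \text{ for all }a\bigr\},
\]
which contains the zero vector.

\begin{lemma} \label{lem:bounded}
    Every \(h\in\mathcal H\) satisfies \(\one\trans h\leq2\,\one\trans\phi\).
\end{lemma}

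\begin{proof}
    Let \(\hat h\) minimize \(\norm y_B^2\) subject to \(y\geq h\), and let \(r=B\hat h\).
    The optimality conditions give \(r\geq0\), and \(\hat h_i=h_i\) whenever \(r_i>0\).
    Put \(w=\phi+\hat h\).

    Fix \(a\), and let \(B_a\) be the principal submatrix of \(B\) on \(\Omega_a\).
    The vector \(z=\hat h-H_a\hat h\) vanishes outside \(\Omega_a\) and equals \(B_a^{-1}r_{\Omega_a}\) on \(\Omega_a\).
    If \(r_i>0\), then \(H_a\hat h\geq H_ah\) and \(h\in\mathcal H\) give
    \[
        z_i\leq h_i-(H_ah)_i\leq\alpha(\phi_i+h_i)=\alpha w_i .
    \]
    Let \(\Delta=\diag(r_i/w_i)_{i\in\Omega_a}\).
    The nonnegative matrix \(B_a^{-1}\Delta\) has zero columns where \(r_i=0\).
    Its principal submatrix on the remaining indices maps the restriction of \(w\) to that of \(z\), which is at most \(\alpha w\).
    Hence the spectral radius of \(B_a^{-1}\Delta\) is at most \(\alpha\), that is, \(\Delta\preceq\alpha B_a\).

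    Apply this inequality to each vector \(\chi_c\circ\hat h\) and sum over \(c\).
    By \eqref{eq:B} and \eqref{eq:ims},
    \[
        \frac12\norm{\hat h}_B^2\geq\alpha\,\hat h\trans(B\circ G)\hat h
        \geq\sum_i\frac{r_i\hat h_i^2}{\hat h_i+\phi_i}
        \geq r\trans(\hat h-\phi)=\norm{\hat h}_B^2-\one\trans\hat h .
    \]
    Thus \(\norm{\hat h}_B^2\leq2\,\one\trans\hat h\).
    Since \((\one\trans\hat h)^2\leq(\one\trans\phi)\norm{\hat h}_B^2\), we conclude that \(\one\trans h\leq\one\trans\hat h\leq2\,\one\trans\phi\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
    \emph{Choice of owners.}
    Let \(h\) maximize \(\one\trans h\) over the compact set \(\mathcal H\), and put \(V^a=\phi+H_ah\).
    For each \(i\), the constraint in row \(i\) is tight for some \(a\).
    Otherwise we could increase \(h_i\) slightly, since \(H_a\geq0\) preserves the constraints in the other rows.
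    A tight constraint has \(i\in\Omega_a\), because \(V_i^a=\phi_i+h_i\) for \(i\notin\Omega_a\).
    Let \(o(i)\) be such an \(a\).
    Using also \((BV^a)_i=1\) for \(i\in\Omega_a\), we obtain
    \begin{equation} \label{eq:V}
        V_j^{o(j)}=(1-\alpha)V_j^a\quad(j\notin\Omega_a),\qquad
        (PV^a)_i\leq\Bigl(1-\frac1{Tq_i}\Bigr)V_i^a\quad(i\in\Omega_a).
    \end{equation}

    \emph{A majorant that does not involve the delays.}
    Assume that \(\norm{e(0)}_\infty=1\).
    For \(i\in\Omega_a\), let \(M_i^a(t)=\phi_i\) when \(t\leq0\).
    For \(t\geq1\), put
    \[
        U_i^a(t)=\sum_{j\in\Omega_a}P_{ij}M_j^a(t-1)+\sum_{j\notin\Omega_a}P_{ij}M_j^{o(j)}(t-L).
    \]
    Set \(M_i^a(t)=U_i^a(t)\) if node \(a\) draws \(i\) in its first pass of slot \(t\), and \(M_i^a(t)=M_i^a(t-1)\) otherwise.
    We have
    \begin{equation} \label{eq:mono}
        U(t)\leq M(t)\leq M(t-1)\qquad(t\geq1).
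    \end{equation}
    For \(t=1\) this follows from \(P\phi\leq\phi\).
    If it holds up to \(t\), then \(U(t+1)\leq U(t)\leq M(t)\), which gives it for \(t+1\).

    We claim that the error of \(x_i^a\) is at most \(M_i^a(t)\) in modulus at all times from \(t\) on.
    For \(t\leq0\) this follows from \(\phi\geq\one\) and \(P\phi\leq\phi\).
    Suppose that it holds up to \(t-1\).
    By Assumption~\ref{assmp:delay}, every update of \(x_i^a\) after time \(t-1\) produces an error of modulus at most \(U_i^a(t)\leq M_i^a(t)\).
    If there is no such update in slot \(t\), then \(M_i^a(t)=M_i^a(t-1)\), so the old value also satisfies the bound.
    This proves the claim.

    \emph{Expectation.}
    Let \(\gamma=1-1/T\).
    We show that \(\E M_i^a(t)\leq\gamma^tV_i^a\) for all integers \(t\).
    For \(t\leq0\) this holds because \(\phi\leq V^a\).
    For \(t\geq1\), the induction hypothesis, the first part of \eqref{eq:V}, and \(1-\alpha\leq\gamma^{L-1}\) give \(\E U_i^a(t)\leq\gamma^{t-1}(PV^a)_i\).
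    Both \(U(t)\) and \(M(t-1)\) are determined at time \(t-1\).
    By Assumption~\ref{assmp:speed} and the second part of \eqref{eq:V},
    \[
        \E M_i^a(t)\leq\gamma^{t-1}\bigl((1-q_i)V_i^a+q_i(PV^a)_i\bigr)\leq\gamma^tV_i^a .
    \]
    Hence \(\E\norm{e(t)}_1\leq\gamma^t\sum_iV_i^{o(i)}\leq\gamma^t\one\trans(\phi+h)\).
    Lemma~\ref{lem:bounded} and \eqref{eq:phi} now give \eqref{eq:upper}.
\end{proof}

\paragraph{Step 5: Rounding the semidefinite program.}
We use the exponentially shifted clustering of Miller, Peng, and Xu~\cite{MPX2013}, with the multiplicity estimate of~\cite{MPVX2015}.
The idea of building Lipschitz partitions of unity from random partitions is taken from Lee and Naor~\cite{LN2005}.

\begin{lemma} \label{lem:round}
    Let \(X\in\mathcal X\), \(w\in\mathbb R^n\) with \(w>0\), \(0<\delta\leq1/12\), and \(K=256\ln^3(8n)/\delta^2\).
    There are vectors \(\chi_1,\dotsc,\chi_n\geq0\) with \(\sum_c\chi_c(i)^2=1\), supports \(\Gamma_c\), and Gram matrix \(G\), such that
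    \begin{enumerate}
    \item[(i)] \(X_{ij}\geq1/2\) whenever \(i,j\in\Gamma_c\);
    \item[(ii)] \(J-G\leq K(J-X)\);
    \item[(iii)] \(\sum_c\abs{\Gamma_c}\leq(1+10\delta)n\) and \(\sum_c\sum_{i\in\Gamma_c}w_i\leq(1+10\delta)\sum_iw_i\).
    \end{enumerate}
\end{lemma}

\begin{proof}
    Since \(X\) is a Gram matrix of unit vectors, \(\dist(i,j)=\sqrt{2-2X_{ij}}\) satisfies the triangle inequality.
    Let \(\ell=\ln(8n)\), and let \(\eta_1,\dotsc,\eta_n\) be independent exponential variables with mean one.
    Define
    \[
        s_c(i)=\eta_c-4\ell\dist(c,i),\qquad
        \omega_c(i)=\max\bigl\{0,\ s_c(i)-\max_{c'}s_{c'}(i)+\delta\bigr\}.
    \]
    The vector \(\omega(i)=(\omega_c(i))_c\) has an entry equal to \(\delta\).
    Set \(\chi_c(i)=\omega_c(i)/\norm{\omega(i)}_2\), and let \(m_i\) be the number of nonzero entries of \(\omega(i)\).

    We first show that \(\Pr(m_i>k)\leq\delta^k\) for \(1\leq k<n\).
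    Condition on the set of the \(k\) indices with the highest scores \(s_c(i)\), and on all other scores.
    Let \(\bar s\) be the largest of the other scores.
    By memorylessness, the \(k\) scores in the set are then independent, and each equals \(\max\{\bar s,-4\ell\dist(c,i)\}\) plus an exponential variable with mean one.
    The event \(m_i>k\) requires all of them to be below \(\bar s+\delta\), which has probability at most \(\delta^k\).
    In particular, \(\E(m_i-1)\leq\delta/(1-\delta)\).

    By Markov's inequality, each bound in (iii) fails with probability at most \(1/8\).
    By union bounds, the same is true of \(\max_c\eta_c\leq\ell\) and of \(\max_im_i\leq\lceil\ell\rceil\).
    Fix an outcome for which all four statements hold.

    If \(i\in\Gamma_c\), then \(s_c(i)>s_i(i)-\delta\geq-\delta\), so \(\dist(c,i)\leq(\ell+\delta)/(4\ell)\leq1/2\).
    Thus \(\Gamma_c\) has diameter at most one, which is (i).
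    Each \(\omega_c\) is \(8\ell\)-Lipschitz, and \(\omega(i)-\omega(j)\) has at most \(4\ell\) nonzero entries.
    Therefore \(\norm{\omega(i)-\omega(j)}_2^2\leq256\ell^3\dist(i,j)^2\).
    Normalization is \(\delta^{-1}\)-Lipschitz on vectors of norm at least \(\delta\), so
    \[
        2-2G_{ij}=\sum_c\bigl(\chi_c(i)-\chi_c(j)\bigr)^2\leq K(2-2X_{ij}).
    \]
    This is (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
    Let \(X\) be optimal in \eqref{eq:def-WS}, let \(\delta=\varepsilon/12\), and put \(M=J/p+X/\delta\).
    We have \(J\preceq WA\) by the Cauchy--Schwarz inequality, and \(X\preceq SA\) because \(A\circ X\succeq0\).
    The positive matrix \(A^{-1}M\) therefore has a Perron root \(T_0\leq W/p+S/\delta\).
    Let \(v>0\) be its Perron vector, and set
    \[
        w_i=\frac{v_i}{(Mv)_i},\qquad q_i=\frac{w_i}{1+\varepsilon}.
    \]
    The matrix \(T_0A-\diag(1/w_i)\) annihilates \(v\), so (Z2) gives
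    \begin{equation} \label{eq:Qbound}
        Q^{-1}\preceq(1+\varepsilon)\bigl(W/p+S/\delta\bigr)A .
    \end{equation}
    Since \((Mv)_i\geq\one\trans v/p\), we also have \(\sum_iw_i\leq p\).

    Apply Lemma~\ref{lem:round}.
    For \(i\in\Gamma_c\), property (i) gives \((Mv)_i\geq\sum_{j\in\Gamma_c}v_j/(2\delta)\).
    Hence each set \(\Gamma_c\) has weight \(\sum_{i\in\Gamma_c}w_i\leq2\delta\).
    Assign these sets one at a time to a node of least current weight, and let \(\Omega_a\) be the union of the sets assigned to node \(a\).
    By (iii), every node receives weight at most \((1+10\delta)+2\delta=1+\varepsilon\).
    Thus \(\sum_{i\in\Omega_a}q_i\leq1\), and also \(\sum_a\abs{\Omega_a}\leq(1+\varepsilon)n\).

    By \eqref{eq:def-WS} and \eqref{eq:AX}, \(L\,P\circ(J-X)\preceq(S-L)A\).
    Using (ii) and (Z1), we obtain for every \(f\)
    \[
        L f\trans\bigl(P\circ(J-G)\bigr)f
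        \leq KL\,\abs f\trans\bigl(P\circ(J-X)\bigr)\abs f
        \leq K(S-L)\norm f_A^2 .
    \]
    Hence \(L\,(A\circ G)\preceq KSA\).
    Together with \eqref{eq:Qbound}, this gives \eqref{eq:cond} with \(T\) as in \eqref{eq:T}.
    Proposition~\ref{prop:rate} completes the proof.
\end{proof}

\section{Discussion}
\label{sec:discussion}
We now examine the effect of latency and overlap on the Poisson problem, whose two-dimensional case is one of the test problems in~\cite{CaMa2026}.
Let \(P\) be \(1/(2d)\) times the adjacency matrix of the grid \(\{1,\dotsc,N\}^d\), so that \(n=N^d\) and \(A\) is the scaled Dirichlet Laplacian.
In this section, the constants in \(\lesssim\), \(\gtrsim\), and \(\asymp\) depend only on \(d\).

We call a relaxation method \emph{partitioned} if there is a fixed disjoint partition of the unknowns such that each node relaxes only its own part.
The parts need not be balanced or connected.
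Let \(T^\star_{\rm part}\) be the infimum of the convergence times of all partitioned methods.

\begin{theorem} \label{thm:poisson}
    For every \(d\geq1\) there is \(c_d>0\) such that, for the matrix above and all \(p\geq1\),
    \begin{align}
        T^\star&\asymp N^2\Bigl(\frac np+L^{d/(d+2)}\Bigr)&&\text{if }1\leq L\leq c_dN^{d+2}, \label{eq:poisson}\\
        T^\star_{\rm part}&\asymp N^2\Bigl(\frac np+L^{d/(d+1)}\Bigr)&&\text{if }1\leq L\leq c_dN^{d+1}. \label{eq:poisson-part}
    \end{align}
    Algorithm~\ref{algo:rgs} attains both orders with equal probabilities \(q_i\), using overlapping boxes for the first and disjoint boxes for the second.
\end{theorem}

The smallest eigenvalue of \(A\) is \(\lambda=1-\cos(\pi/(N+1))\asymp N^{-2}\), with eigenvector \(\psi_i=\prod_k\sin(\pi i_k/(N+1))\).
On a central cube \(\mathcal C\) of side \(\sigma=\lceil N/2\rceil\) we have \(\psi\gtrsim1\).
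Thus, for any set \(U\) containing at least half of \(\mathcal C\),
\begin{equation} \label{eq:WU}
    W_U-\abs U\geq\frac{(\one_U\trans\psi)^2}{\psi\trans A\psi}-n\gtrsim nN^2 .
\end{equation}
Here we used that \(N\) is large when \(c_d\) is small.
In particular, Theorem~\ref{thm:main}(a) gives \(T^\star_{\rm part}\geq T^\star\gtrsim N^2n/p\).

\subsection{Influence of the latency}

\begin{proof}[Proof of \eqref{eq:poisson}]
    \emph{Upper bound.}
    Let \(h=\lceil L^{1/(d+2)}\rceil\).
    In one dimension, for \(c\in\mathbb Z\), take \(\chi_c(i)=\cos(\frac\pi2(i/h-c))\) if \(\abs{i/h-c}<1\), and zero otherwise.
    In \(d\) dimensions, take tensor products.
    The squares sum to one, and \(G_{ij}=\cos(\pi/(2h))\) for neighbors \(i,j\).
    By \eqref{eq:AX}, \(A\circ G\preceq A+2h^{-2}I\).

    Each support has at most \((2h)^d\) points, and each point lies in at most \(2^d\) supports.
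    Greedy assignment gives each node at most \(m=2^d(n/p+h^d)\) points.
    With \(q_i=1/m\), condition \eqref{eq:cond} holds for \(T=2L+(m+4L/h^2)/\lambda\).
    This has the claimed order, since \(L\leq N^2L^{d/(d+2)}\).

    \emph{Lower bound.}
    We use Lemma~\ref{lem:interp} with the maximum norm, which avoids the factor \(\ln(7p)\).
    The entries of \(P^k\) are bounded by transition probabilities of simple random walk on \(\mathbb Z^d\).
    Hence \((P^k)_{ij}\leq C_0k^{-d/2}\) for all \(k\geq1\), with \(C_0\geq1\) depending only on \(d\)~\cite{LawlerLimic}.
    Take \(k=\lceil L^{2/(d+2)}\rceil\), so that \((P^k)_{ij}\leq C_0k/L\).
    Since \(I-P^k\preceq kA\),
    \begin{equation} \label{eq:nash-grid}
        \norm f_2^2\leq C_0k\bigl(\norm f_1^2/L+\norm f_A^2\bigr)\qquad\text{for all }f .
    \end{equation}
    Let \(\nu=1/(10C_0k)\), \(u=\psi\), \(D=\lambda I\), and \(\theta=\nu/\lambda\).
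    For small \(c_d\) we have \(\theta\geq2\).

    Let \(E\) be a product of at most \(L\) of the \(R_i(\theta)\).
    Let \(z\) result from applying the same sequence of coordinate steps to \((A-\nu I)z=\nu\one\), starting from zero.
    By induction over the steps, using \(P\one\leq\one\),
    \[
        z\geq0,\qquad(1-\nu)z\leq\nu\one+Pz,\qquad E\one\leq\one+z .
    \]
    Lemma~\ref{lem:energy} and \eqref{eq:nash-grid} give \(\frac45\norm z_1^2/L\leq2\nu\norm z_1\), so \(\norm z_1\leq3\nu L\).
    Iterating the middle inequality \(k\) times yields
    \[
        \norm z_\infty\leq(1-\nu)^{-k}\bigl(k\nu+\norm{P^kz}_\infty\bigr)
        \leq\frac{10}9\bigl(k\nu+3C_0k\nu\bigr)\leq1 .
    \]
    Thus \(\norm E_\infty\leq2\), and in Lemma~\ref{lem:interp} we have \(\norm{\tilde y^m}_D\leq\sqrt n\,2^m\norm u_D\) with \(m=\lceil t/L\rceil\).
    Letting \(t\to\infty\) gives \(T^\star\geq L(\theta-1)/\ln2\gtrsim N^2L^{d/(d+2)}\).
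\end{proof}

For comparison, the delay parameter of~\cite{CaMa2026} is \(\tau\approx pL\) on this machine.
Under its hypotheses, the rate in \cite[Corollary~1]{CaMa2026} corresponds to a time of order \((n/p+n\rho L)/\lambda\).
For the Poisson matrix, \(n\rho\) lies in \([1/(2d),1]\) for every partition with at least two nonempty parts.
This time is therefore of order \(N^2(n/p+L)\) however the partition is chosen, and minimizing \(\rho\) cannot identify the good distributions.

\subsection{Influence of the overlap}

\begin{proof}[Proof of \eqref{eq:poisson-part}]
    \emph{Upper bound.}
    Let \(h=\lceil L^{1/(d+1)}\rceil\leq N\).
    Cut every grid line after each \(h\) points, and let the \(\chi_c\) be the indicators of the resulting boxes.
    Each cut edge is the last edge of a straight segment \(\Sigma\) with \(h\) edges.
    These segments share no edges, and each point lies in at most \(2d\) of them.
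    For \(j\in\Sigma\),
    \[
        f_j^2\leq\frac2h\sum_{i\in\Sigma}f_i^2+2h\sum_{\text{edges }\{i,i'\}\text{ of }\Sigma}(f_i-f_{i'})^2 .
    \]
    Summing over the endpoints of the cut edges gives
    \[
        f\trans\bigl(P\circ(J-G)\bigr)f\lesssim\norm f_2^2/h+h\norm f_A^2\lesssim(N^2/h)\norm f_A^2 .
    \]
    Assign the boxes greedily and take \(q_i=1/(n/p+h^d)\).
    Then \eqref{eq:cond} holds with \(T\lesssim N^2(n/p+h^d+L/h)\).

    \emph{Lower bound.}
    Fix a partition and let \(m=L^{d/(d+1)}\).
    Call a part large if it has more than \(m\) points in \(\mathcal C\).

    Suppose first that the union \(U\) of the large parts contains at least half of \(\mathcal C\).
    At most \(n/m\) nodes relax unknowns in \(U\), so \(k_U\leq tn/m\).
    By Lemma~\ref{lem:work} and \eqref{eq:WU}, the convergence time is \(\gtrsim N^2m\).

    Otherwise the remaining parts cover at least half of \(\mathcal C\).
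    Let \(\Gamma\neq\emptyset\) be the intersection of one of them with \(\mathcal C\).
    For small \(c_d\) we have \(\abs\Gamma\leq m\leq(\sigma/2)^d\).
    By the Loomis--Whitney inequality~\cite{LW1949}, in some coordinate direction at least \(\abs\Gamma^{1-1/d}\) grid lines of \(\mathcal C\) meet \(\Gamma\).
    At most \(\abs\Gamma/\sigma\leq\frac12\abs\Gamma^{1-1/d}\) of them lie entirely in \(\Gamma\), and each of the others contains an edge leaving \(\Gamma\).
    Summing over the parts, we find that \(\gtrsim nm^{-1/d}\) edges of \(\mathcal C\) are cut.

    Write \(P=P_{\rm in}+P_{\rm off}\), where \(P_{\rm off}\) contains the entries of the cut edges.
    The Perron root \(\zeta\) of \(A^{-1}P_{\rm off}\) satisfies
    \[
        \zeta\geq\frac{\psi\trans P_{\rm off}\psi}{\psi\trans A\psi}\gtrsim N^2m^{-1/d}.
    \]
    Let \(u\geq0\) be a Perron vector, and let \(\gamma=\zeta/(1+\zeta)\).
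    Then \(u=P_{\rm in}u+\gamma^{-1}P_{\rm off}u\).
    Start from \(e(0)=u\), and suppose that all errors at time \((k-1)L\) are bounded below by \(\gamma^{k-1}u\).
    During the next \(L\) slots, all remote inputs satisfy this bound.
    By the identity for \(u\) and induction over the slots, all new errors are then bounded below by \(\gamma^ku\).
    Thus \(e(kL)\geq\gamma^ku\) for all \(k\), and the convergence time is at least
    \[
        \frac{L}{\ln(1+1/\zeta)}\geq L\zeta\gtrsim N^2Lm^{-1/d}=N^2L^{d/(d+1)} . \qedhere
    \]
\end{proof}

When \(L\leq c_dN^{d+1}\) and \(p\geq nL^{-d/(d+2)}\), every fixed disjoint partition therefore loses a factor of order at least \(L^{d/((d+1)(d+2))}\).
The exponent \(d/(d+1)\) also results from the work--synchronization trade-off of~\cite{SCKD2014} for repeated sweeps of a box stencil.
That trade-off concerns algorithms that reproduce the sweeps exactly.
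Algorithm~\ref{algo:rgs} can reach a smaller exponent because it only has to converge.

\section{Conclusions}
\label{sec:conclusions}
For irreducible Stieltjes matrices, we have determined the best convergence time of point relaxation without over-relaxation on \(p\) nodes with latency \(L\).
It is \(W/p+S\), up to polylogarithmic factors and the cost of one Jacobi step.
The semidefinite program that defines \(S\) supplies both bounds.
Its dual gives an initial error that no schedule removes quickly, and its primal gives a fixed data distribution on which asynchronous RGS is nearly optimal.
For the Poisson problem, in the stated range of latencies, we found the exact order and showed that overlap is needed to attain it when many nodes are used.

The analysis in~\cite{CaMa2026} applies to all positive definite matrices, whereas our proofs rely on the sign pattern.
Our model also charges every row equally and ignores bandwidth and setup.
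We do not know whether the factor \(\ln^3(8n)\) can be removed, or whether a nearly optimal distribution can be computed in nearly linear time.

\end{document}
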